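# Repeated Matching with Moral Hazard and Adverse Selection at the Optimal Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform assigns tasks, slot after slot, to agents whose qualities it does not know and whose efforts it cannot see. Ahuja and van der Schaar (2016) gave a dominant-strategy mechanism for this problem and compared its profit with the revenue of obedient agents of known quality. Their guarantee assumes one uniformly distributed quality per agent. In this paper we determine how much of that revenue must be given up when qualities are arbitrary and task-specific. Suppose that full effort costs at most $C$ and yields revenue at most $\bar v=Ce^{\ell}$. If each agent's cost of full effort is the same on all tasks, our prior-free, dominant-strategy mechanism loses at most $2C(\ell-\ln\ell)+C$ per agent. No mechanism can guarantee a loss below $2C(\ell-\ln\ell)-5C$, even in Bayesian equilibrium with a known prior. If an agent's costs may differ by $\Delta$ across tasks, the optimal loss per agent is $\Theta(C\ell+\sqrt{\Delta\bar v})$. Under the original assumptions, with cost-to-revenue ratio $\rho$, the guaranteed profit ratio rises from at most $(1-\sqrt\rho)^2$ to $1-O(\rho\ln(1/\rho))$, which is the optimal order. The guarantees persist in the long run when outputs are noisy and agents must learn their own qualities.

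## 1 Introduction

Platforms for labelling, grading and freelance work must decide who does which task and how each agent is paid. They observe only output, which confounds quality with effort. A good agent can therefore pass for a mediocre one by working less, and must be paid not to do so. When agents are good at different things, they can also conceal a skill in order to obtain a different task.

Ahuja and van der Schaar (2016), henceforth AS, proposed the FILI mechanism for this problem. It ranks the agents by their first outputs, matches them assortatively, and pays a quadratic function of output. Their benchmark is the revenue $V$ of the best matching at full effort. Their main efficiency result (Theorem 2, extended to noisy output by their Theorem 4) guarantees an expected profit that is a fraction of $E[V]$. That fraction is at most
$$(1-\sqrt\rho)^2(1-\delta)(1-\gamma).$$
Here $\rho$ is a cost-to-revenue ratio, and $\delta$ and $\gamma$ measure the spread of effort limits and task qualities.

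The first part of this paper replaces that guarantee by an essentially optimal one. Call $V$ minus the profit the *loss*. We improve the result along the following dimensions:

1. **Profit and output:** Under the assumptions of AS, the profit ratio is $1-O(\rho\ln(1/\rho))$ for any fixed $\delta,\gamma$, and the output ratio is at least $1-2\rho$.
2. **No prior:** The loss is logarithmic in the revenue on every instance, even if each agent has an unrelated private quality on each task.
3. **Optimality:** Both in the worst case and under the assumptions of AS, the loss per agent is within an additive $O(C)$ of a lower bound for all mechanisms. The leading constants are therefore exact.
4. **Task-specific costs:** If costs also depend on the task, a square-root term appears. We determine its order and show that it is unavoidable.

The mechanism attaches a *hurdle* to each task and pays roughly the logarithm of the revenue above the hurdle. The logarithm is just steep enough to induce full effort at every quality, and it remains so after any hurdle is subtracted. Hurdles can thus serve as market-clearing prices without weakening effort. Because they are measured in revenue, they also certify by duality that the matching is nearly the best one.

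The second part of the paper treats noisy outputs and agents who do not know their qualities. The same guarantees hold in the long run. In contrast to the stochastic mechanism of AS, payments are never negative and the designer need not know the noise variances.

## 2 Related Literature

**Literature on repeated matching:** AS is the closest work. Its later version (Ahuja & van der Schaar, 2019) introduces task-specific qualities and costs, a rotation through the tasks, and a reporting stage, all of which we adopt. That version keeps quadratic payments and matches by the Gale–Shapley algorithm, with stability as an additional aim. The Example after the proofs shows that either choice can cause a polynomial loss.

**Literature on contracts:** With a known prior and one-dimensional types, optimal mechanisms follow from the methods of Myerson (1981), Laffont & Tirole (1987) and McAfee & McMillan (1987). Iyengar & Kumar (2008) add a private capacity. Our Lemma 2 adapts the information-rent argument of this literature. Bollini et al. (2026) match tasks to agents with binary effort and known finite priors. They solve the single-task problem and give an approximation scheme for several tasks and a constant number of agents. We allow continuous effort and any number of agents, use no prior, and measure loss against $V$.

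Chassang (2013) and Carroll (2015) give prior-free guarantees for linear contracts. In our model a fixed linear contract loses order $\sqrt{C\bar v}$ or more. The high-water marks of Section 4 are a standard device, discussed by Chassang. Guo & Shmaya (2025) use worst-case regret as the criterion for regulating a single firm.

**Literature on matching with transfers:** We rely on the assignment markets of Shapley & Shubik (1971) and Leonard (1983), and on their extension beyond quasi-linear utility by Demange & Gale (1985). Competing on hurdles resembles bidding with debt (DeMarzo et al., 2005). Ma et al. (2016) also use a contract term, a no-show penalty, as the price in an assignment mechanism. To our knowledge, the combination of hurdles with logarithmic pay and the tight loss bounds are new.

## 3 Repeated matching mechanism design in a non-stochastic setting

**Agents and tasks:** There are $N$ agents and $N$ tasks. Task $j$ has a known quality $G(j)>0$. On task $j$, agent $i$ has quality $F(i,j)\ge0$, cost factor $c_{ij}\ge0$ and effort limit $e_{ij}^{\max}>0$. Ties are allowed. The *basic model* is that of AS, in which these three parameters do not depend on $j$.

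**Effort and output:** Effort $e$ costs $c_{ij}e^2$ and produces output $F(i,j)G(j)e$. A unit of output earns revenue $b$. We write effort as a fraction $x\in[0,1]$ of its limit. It then yields revenue $xv_{ij}$ at cost $x^2k_{ij}$, where
$$v_{ij}=bF(i,j)G(j)e^{\max}_{ij},\qquad k_{ij}=c_{ij}(e_{ij}^{\max})^2 .$$
The designer observes each agent's revenue but not its effort.

**Types:** The type $(v_{ij},k_{ij})_{j=1}^N$ of agent $i$ is private. The designer knows only constants $\bar v,C>0$ and $\Delta\in[0,C]$ such that
$$0\le v_{ij}\le\bar v,\qquad 0\le k_{ij}\le C,\qquad |k_{ij}-k_{ij'}|\le\Delta. \tag{1}$$
In the basic model $\Delta=0$. The choice $\Delta=C$ imposes no relation among an agent's costs.

**Time and utilities:** In every time slot each agent holds one task. An agent's utility is the time average of its pay minus its cost. The designer's profit is the time average of revenue minus pay. For an infinite horizon we take the limit inferior.

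**Objective of the designer:** Let
$$V=\max_{\mu}\sum_i v_{i\mu(i)},$$
where $\mu$ ranges over all matchings. In the basic model this is the benchmark in Proposition 1 of AS. The designer seeks a small loss, that is, $V$ minus the profit.

### 3.1 Logarithm of revenue above a hurdle (LORAH)

The mechanism has parameters $r>0$ and $\eta\ge0$, with $\eta>0$ if $\Delta>0$. Put $\Lambda=2C/r+\eta$ and
$$\varphi(y)=\begin{cases}\Lambda y,&y<0,\\ C(y/r)^2,&0\le y\le r,\\ C+2C\ln(y/r)+\eta(y-r),&y>r.\end{cases}$$
This is a strictly increasing, $\Lambda$-Lipschitz bijection of $\mathbb R$. Write $\varphi_+=\max\{\varphi,0\}$.

**A) Payment function:** An agent hired for a task with hurdle $h$ receives $\varphi_+(w-h)$ in a slot in which it generates revenue $w$.

**B) Matching function:** Define
$$u_{ij}(h)=\varphi(v_{ij}-h)-k_{ij}.$$
Consider hurdles $h_1,\dots,h_N\ge0$ and a partial matching $\mu$. Call the matched agents *hired* and the others *idle*. The pair is a *Walrasian equilibrium* if:

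- every hired agent has $u_{i\mu(i)}(h_{\mu(i)})=\max_j u_{ij}(h_j)\ge0$;
- every idle agent has $\max_j u_{ij}(h_j)\le0$;
- every unmatched task has hurdle zero.

We use the following published result.

**Fact** (Demange & Gale, 1985; see also Morimoto & Serizawa, 2015)**:** Suppose each $u_{ij}$ is a continuous, strictly decreasing map of $\mathbb R$ onto $\mathbb R$, and being unmatched is worth zero. Then Walrasian equilibria exist, and one of their price vectors is coordinatewise smallest. Any rule that selects an equilibrium with these smallest prices is strategy-proof: whatever the others report, no agent gains by misreporting its utility functions.

The matching function has two stages.

1. **Reporting stage:** Before the first slot, each agent privately reports a type satisfying (1). The designer selects a Walrasian equilibrium with the smallest hurdles for the reported types.
2. **Operational stage:** The matching and hurdles stay fixed. Idle agents hold the remaining tasks and are not paid. Each agent is told only its own status, task and hurdle.

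### 3.2 Truthful bang-bang strategy

In the *truthful bang-bang strategy* an agent reports its type. It then exerts full effort in every slot if hired, and no effort if idle.

**Theorem 1:** For every finite or infinite horizon:

- The truthful bang-bang strategy is a best response to all strategies of the other agents.
- It gives the agent non-negative utility in every slot.

We call the resulting profile the *hurdle equilibrium* (HE). All proofs are in the Appendix.

### 3.3 Efficiency for the designer

Let $I(\cdot)$ be the indicator function, and define
$$\theta_i=r\sqrt{\max_j k_{ij}/C},\qquad B=\{i:\min_j v_{ij}\le\theta_i\},\qquad D=r\sqrt{\Delta/C}+\Delta/\eta,$$
with $D=0$ when $\Delta=0$.

**Proposition 1:** In every slot of the HE, revenue is at least $V-A$ and profit is at least $V-L$, where
$$A=ND+\sum_{i\in B}\theta_i,\qquad L=\sum_i\max\Big\{\theta_iI(i\in B),\ \varphi(\max_jv_{ij})+D\Big\}.$$

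For instance, let $\Delta=\eta=0$ and $r=C$. Agent $i$ then contributes at most $C+2C\ln\max\{1,\max_jv_{ij}/C\}$ to the loss, and the designer needs to know only $C$.

To compare with AS we recall their assumption, omitting a lower bound on costs that we do not need.

**Assumption 1:** The basic model holds, with fixed parameters $c_i\le c^{\max}$, $e_i^{\max}\in[(1-\delta)e^{\max},e^{\max}]$ and $G(j)\in[(1-\gamma)s^{\max},s^{\max}]$, where $\delta,\gamma\in[0,1)$. The qualities $F(i)$ are independent and uniform on $[0,q]$. Also $q>1$ and $b(1-\gamma)s^{\max}>c^{\max}e^{\max}$.

Under this assumption we set
$$C=c^{\max}(e^{\max})^2,\qquad v_*=b(1-\gamma)s^{\max}e^{\max}q,\qquad \rho=C/v_*<1/q .$$
AS guarantee the output ratio $\Theta=(1-1/q)(1-\delta)(1-\gamma)$ and the profit ratio $(1-\rho q)\Theta$. Since $\rho q+1/q\ge2\sqrt\rho$, the latter is at most $(1-\sqrt\rho)^2(1-\delta)(1-\gamma)$. Our main result is the following.

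**Theorem 2:** Suppose the designer uses LORAH and the agents play the HE.

1. Let $\ell=\ln(\bar v/C)\ge1$, $r=C\ell$ and $\eta=\sqrt{\Delta/\bar v}$. For every type profile satisfying (1), the loss is at most
$$N\Big[2C(\ell-\ln\ell)+C+3\sqrt{\Delta\bar v}\Big].$$
2. Let Assumption 1 hold, and take $r=v_*\sqrt\rho$ and $\eta=0$. The expected loss is at most $NC\lambda$, where
$$\lambda=\ln\frac1\rho+2\ln\frac1{1-\gamma}+\frac43\sqrt\rho .$$
Moreover,
$$\frac{E[\text{revenue}]}{E[V]}\ge1-2\rho,\qquad \frac{E[\text{profit}]}{E[V]}\ge1-\frac{2\rho\lambda}{1-\delta}.$$

For $\rho=0.01$ and $\delta=\gamma=0.2$, the profit guarantee rises from at most $0.52$ to $0.87$. The output guarantee rises from at most $0.64$ to $0.98$.

**Limits of all mechanisms:** We now allow the designer to know the prior, randomize, exchange messages, rematch in every slot and charge the agents. A strategy profile is an *$\varepsilon$-equilibrium* if, for every agent and each of its types, expected utility is at least $-\varepsilon$ and no deviation raises it by more than $\varepsilon$. The expectation is over the other agents' types and all other randomness. An *equilibrium* has $\varepsilon=0$.

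The horizon may be any finite number of slots. It may also be infinite, provided that each agent's average effort fraction, cost, revenue and pay converge almost surely in equilibrium. Ahuja & van der Schaar (2019) likewise require long-run averages to exist.

**Theorem 3:** In each case below there is a prior with independent types under which every equilibrium of every mechanism has at least the stated expected loss.

1. For $\ell\ge1$, already in the basic model: $\;N[2C(\ell-\ln\ell)-5C]$.
2. For $\ell\ge1$ and $\Delta>0$: $\;\lfloor N/2\rfloor\big[\sqrt{\Delta\bar v/8}-\Delta\big]$.
3. For the prior of Assumption 1 with $c_i=c^{\max}$, $e_i^{\max}=e^{\max}$ and any admissible $G$: $\;NC[\ln(1/\rho)-4]$.

The bounds also hold with the noise of Section 4. For $\varepsilon$-equilibria with $\varepsilon\le C$ they decrease by $O(\sqrt\varepsilon)$, uniformly over mechanisms and horizons.

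Thus, for $\Delta=0$, no mechanism improves the worst-case guarantee of LORAH by more than $6C$ per agent, however large $N$ and $\bar v$ are. For $N\ge2$ and $\ell\ge6$, the optimal worst-case loss per agent is within absolute constant factors of $C\ell+\sqrt{\Delta\bar v}$. Under Assumption 1 with $\gamma$ fixed, the best guarantee on the expected loss is $NC[\ln(1/\rho)+O(1)]$.

**Computational properties of LORAH:** When $\Delta=0$, agent $i$ ranks its options exactly as it would with utility $v_{ij}-\theta_i-h_j$. The mechanism therefore selects a maximum-weight partial matching for the weights $v_{ij}-\theta_i$. By Leonard (1983), a hired agent earns $\varphi(\theta_i+M_i)$, where $M_i$ is its marginal contribution to the maximum weight. It suffices to solve $N+1$ assignment problems. We make no running-time claim for $\Delta>0$.

In the basic model the same leading term can be reached without reports, by a single sort. FILI ranks agents by their normalized outputs $R=F(i)e$ in slot zero, matches them assortatively thereafter, and pays $z=\alpha G(j)R^2$. Its threshold strategy is to exert full effort in slot zero, and later to exert full effort if $\alpha G(j)F(i)^2>c_i$ and none otherwise.

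**Proposition 2:** In the basic model, replace each FILI payment $z>C$ by $C+C\ln(z/C)$.

- For every $\alpha>0$, the threshold strategy remains dominant for long-term utility. On every instance, output is unchanged and profit is at least that of FILI.
- Under Assumption 1, with $\alpha=c^{\max}/(\rho(1-\gamma)s^{\max}q^2)$, the expected loss is at most $NC\big[\ln\frac1\rho+\frac{3}{2(1-\gamma)}\big]$.

## 4 Repeated matching mechanism design in a stochastic setting

The revenue of agent $i$ on task $j$ in slot $t$ is now $xv_{ij}+Z_{ij}^t$. The noise variables are mutually independent, independent of the types, and identically distributed over $t$. They have mean zero and variance at most $\sigma^2$. Nobody needs to know their distributions or $\sigma$.

An agent knows its costs but not its values $v_{ij}$. It observes only its own tasks, revenues, messages and pay. As in AS, there are $T$ slots, and long-term statements concern almost sure behavior as $T\to\infty$.

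### 4.1 LORAH with a learning stage (LORAH-L)

Let $m=\lceil T^{2/3}\rceil$, and suppose $n=T-Nm>0$.

**A) Payment function:** Only the operational stage is paid. For a hired agent with hurdle $h$, let $\bar Y_s$ be its average revenue over the first $s$ operational slots. Its cumulative pay after $t$ such slots is the high-water mark
$$\max_{1\le s\le t}\ s\,\varphi_+(\bar Y_s-h).$$
Each slot's payment is the increase in this quantity, so it is non-negative.

**B) Matching function:**

1. **Learning stage:** A fixed rotation gives each agent one block of $m$ slots on each task.
2. **Reporting stage:** This is the same as in LORAH.
3. **Operational stage:** The selected matching and hurdles apply for the last $n$ slots.

### 4.2 Truthful bang-bang learning strategy

The agent exerts full effort in the learning stage. Let $\hat v_{ij}$ be its average revenue on task $j$, clipped to $[0,\bar v]$. It reports $(\hat v_{ij},k_{ij})_j$. It then exerts full effort if hired and none if idle.

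**Theorem 4:** There are random variables $\varepsilon_i(T)$, depending only on the noise and the parameters, with the following properties.

- For all types, all strategies of the others and every noise realization, no strategy gives agent $i$ more than the learning strategy's utility plus $\varepsilon_i(T)$.
- The learning strategy's utility is at least $-\varepsilon_i(T)$.
- $\varepsilon_i(T)\to0$ almost surely, and $E[\varepsilon_i(T)]=O(T^{-1/3})$.

The learning strategy is thus dominant in the long-term sense of AS, even against deviations that know the true type.

### 4.3 Efficiency for the designer

**Theorem 5:** Suppose all agents follow the learning strategy.

- Almost surely, long-term revenue is at least $V-A$ and long-term profit is at least $V-L$. Hence all bounds of Theorem 2 hold for LORAH-L.
- With the parameters of Theorem 2(1), the expected loss at horizon $T$ exceeds the bound there by at most $O(T^{-1/3})$, uniformly over type profiles.

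By Theorem 4 the learning strategies form an $\varepsilon$-equilibrium with $\varepsilon\to0$, so Theorem 3 applies to the same class of outcomes. We do not claim that the rate $T^{-1/3}$ is optimal. It is uniform over types, whereas the $T^{-1/2}$ agent regret in Theorem 5 of AS has a constant that depends on a gap.

## 5 Conclusion

Hidden quality and hidden effort cost the designer only a logarithm of the revenue per agent, even when qualities are task-specific and no prior is available. We determined this loss up to an additive $6C$ per agent, and the further loss from task-specific costs up to a constant factor. These two gaps remain open.

Our lower bounds concern incentives that hold for every type, which is the standard used by AS. They do not cover contracts that are acceptable only on average over an agent's own unknown quality. We also do not claim that the HE is the agents' most preferred equilibrium, a property that AS prove for FILI under additional conditions.

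## Appendix

**Lemma 1:** For $v,h\ge0$ and $0\le k\le C$,
$$\max_{x\in[0,1]}\big[\varphi_+(xv-h)-kx^2\big]=\max\{0,\ \varphi(v-h)-k\}.$$

**Proof.** By the definition of $\varphi$, we have $y\varphi'(y)\ge2\min\{\varphi(y),C\}$ for all $y>0$ other than $r$. The function $g(x)=\varphi_+(xv-h)-kx^2$ is Lipschitz, and $g(0)=0$.

Suppose $g(x)>0$. Then $y=xv-h>0$ and $\varphi(y)>kx^2$. Unless $y=r$,
$$xg'(x)=xv\varphi'(y)-2kx^2\ge y\varphi'(y)-2kx^2\ge2\min\{\varphi(y),C\}-2kx^2\ge0 .$$
So $g$ is non-decreasing on every interval on which it is positive. Once positive, it therefore remains positive and non-decreasing up to $x=1$. Hence $\max g=\max\{0,g(1)\}$, which equals the stated value. ∎

**Proof of Theorem 1.** Fix the other agents' reports. Let $U\ge0$ be agent $i$'s utility in the Walrasian equilibrium selected when it is truthful.

If the agent is hired for $j$, then $\varphi(v_{ij}-h_j)\ge k_{ij}\ge0$, so full effort earns exactly $U$ in each slot. If it is idle, zero effort earns $U=0$.

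Now consider any report and any efforts. If the agent is idle, it earns at most zero. If it is hired for $j'$ at hurdle $h'$, then by Lemma 1 it earns at most $\max\{0,u_{ij'}(h')\}$ in each slot. By the Fact, this is at most $U$. ∎

**Proof of Proposition 1.** Put $z_i=\max\{0,\max_j(v_{ij}-h_j)\}$. For a hired agent put $y_i=v_{i\mu(i)}-h_{\mu(i)}\ge0$.

Since $v_{ij}\le z_i+h_j$ for all $i,j$, we have $V\le\sum_iz_i+\sum_jh_j$. Since unmatched tasks have hurdle zero, revenue equals $\sum_{\text{hired}}y_i+\sum_jh_j$. Therefore
$$V-\text{revenue}\le\sum_{\text{idle}}z_i+\sum_{\text{hired}}(z_i-y_i).\tag{2}$$

*Idle agents.* For every $j$ we have $v_{ij}-h_j\le\varphi^{-1}(k_{ij})=r\sqrt{k_{ij}/C}\le\theta_i$. Thus $z_i\le\theta_i$. If some agent is idle, then some task is unmatched and has hurdle zero. Applying the same inequality to that task gives $i\in B$.

*Hired agents.* The agent weakly prefers its own task to one attaining $z_i$, so $\varphi(z_i)-\varphi(y_i)\le\Delta$. If $\Delta=0$, then $z_i=y_i$. Otherwise split the interval $[y_i,z_i]$ at $r$.

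- Its part $[a,a']$ below $r$ satisfies $C(a'^2-a^2)/r^2\le\Delta$. Hence $a'-a\le\sqrt{a'^2-a^2}\le r\sqrt{\Delta/C}$.
- Its part above $r$ has length at most $\Delta/\eta$, because $\varphi'\ge\eta$ there.

So $z_i-y_i\le D$, and (2) gives the revenue bound. A hired agent is paid $\varphi(y_i)\le\varphi(\max_jv_{ij})$, and an idle agent is not paid. Adding these payments to (2) gives the profit bound. ∎

**Proof of Theorem 2.** *Part 1.* We use the inequality $\ell\le e^{\ell/2}$. It gives $r\le\bar v$ and $\theta_i\le C\ell\le2C(\ell-\ln\ell)$. It also gives
$$D=\ell\sqrt{C\Delta}+\sqrt{\Delta\bar v}\le2\sqrt{\Delta\bar v}.$$
Finally, $\varphi(\bar v)\le C+2C(\ell-\ln\ell)+\sqrt{\Delta\bar v}$. Substituting these bounds into $L$ proves the claim.

*Part 2.* Here $D=0$. Write $f_i=F(i)/q$, which is uniform on $[0,1]$, and $a_i=e_i^{\max}/e^{\max}\in[1-\delta,1]$. Then
$$a_iv_*f_i\le v_{ij}\le\frac{v_*f_i}{1-\gamma},\qquad \theta_i\le a_iv_*\sqrt\rho .$$
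So $i\in B$ implies $f_i\le\sqrt\rho$, and $E[\theta_iI(i\in B)]\le a_i\rho v_*=a_iC$. Also $E[V]\ge\frac12v_*\sum_ia_i$. Hence $E[A]\le2\rho E[V]$, which proves the revenue ratio.

Let $M=1/((1-\gamma)\sqrt\rho)>1$. Then $\max_jv_{ij}\le Mrf_i$, and
$$E[\varphi(Mrf_i)]=\frac CM\Big[\frac13+\int_1^M(1+2\ln t)\,dt\Big]=C\Big[2\ln M-1+\frac4{3M}\Big].$$
Bounding each maximum in $L$ by a sum gives $E[L]\le NC[2\ln M+4/(3M)]\le NC\lambda$. Dividing by $E[V]\ge N(1-\delta)v_*/2$ proves the profit ratio. ∎

**Lemma 2:** Suppose $k_{ij}=C$ and $v_{ij}=g_jw_i$, where the $g_j\ge1$ are known and the $w_i$ are i.i.d. in $[0,\bar w]$. Let $S(w)=\Pr(w_i>w)$ and $0<a<\bar w$. Suppose every $w\in[a,\bar w]$ is a possible type, and that on $(a,\bar w)$ the distribution has a density $p$ with $w^2p(w)\ge4CS(w)$. Then every $\varepsilon$-equilibrium with $\varepsilon\le C$ has expected loss at least
$$N\Big[2C\int_a^{\bar w}\frac{S(w)}w\,dw-\varepsilon'\Big],\qquad\varepsilon'=4\sqrt{C\varepsilon}\,\Big(1+\ln\frac{\bar w}a\Big).$$

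**Proof.** Let $U_i(w)$ and $X_i(w)$ be agent $i$'s expected utility and expected average effort fraction, given $w_i=w$.

In a slot with matching $\mu$ and efforts $x_i$, the revenue before noise is
$$\sum_ix_iv_{i\mu(i)}\le V-\sum_i(1-x_i)w_i.$$
A partial matching can be completed with zero efforts, so this covers all assignments. The noise has mean zero given the past, and over an infinite horizon its average vanishes by the martingale strong law. An agent's pay is at least its utility. Consequently,
$$E[\text{loss}]\ge\sum_iE\big[w_i(1-X_i(w_i))+U_i(w_i)\big].\tag{3}$$

Fix $i$ and drop the index. A type $w'\ge w$ can run the strategy of type $w$ with every effort multiplied by $w/w'$. Types are independent, so the joint law of outputs, messages and payments is then the same as for type $w$. Costs are multiplied by $(w/w')^2$. By Jensen's inequality, the expected average cost of type $w$ is at least $CX(w)^2$. Thus
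$$U(w')\ge U(w)+C\big(1-(w/w')^2\big)X(w)^2-\varepsilon.\tag{4}$$

Fix $w\in[a,\bar w]$ and $\tau\in(0,1]$. Put $H=\ln(\bar w/a)$ and $J=\int_a^wX(t)^2\,dt/t\le H$. For $s\in[0,\tau)$ let $t_l=we^{-s-l\tau}$. Apply (4) along $w,t_0,t_1,\dots$ for as long as these points are at least $a$, and use $U\ge-\varepsilon$ at the last one. This gives
$$U(w)\ge C(1-e^{-2\tau})\sum_{l\ge1:\ t_l\ge a}X(t_l)^2-\varepsilon(2+H/\tau).$$
The average of the sum over $s\in[0,\tau)$ is at least $(J-\tau)/\tau$. Since $2(1-\tau)\le(1-e^{-2\tau})/\tau\le2$, we obtain
$$U(w)\ge2CJ-2C\tau(1+H)-\varepsilon(2+H/\tau).$$
Take $\tau=\sqrt{\varepsilon/C}$, or let $\tau\to0$ if $\varepsilon=0$. Then $U(w)\ge2CJ-\varepsilon'$. Types below $a$ have $U\ge-\varepsilon\ge-\varepsilon'$.

By Fubini's theorem and the hypothesis on $p$, agent $i$'s term in (3) is at least
$$\int_a^{\bar w}\Big[t(1-X(t))p(t)+\frac{2CS(t)}tX(t)^2\Big]dt-\varepsilon'\ \ge\ 2C\int_a^{\bar w}\frac{S(t)}t\Big[2(1-X(t))+X(t)^2\Big]dt-\varepsilon'.$$
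The last bracket equals $1+(1-X(t))^2\ge1$. ∎

**Proof of Theorem 3.** Expected loss is always at least $-N\varepsilon$, so we may disregard cases in which the stated bound is negative.

*Part 1.* Put $a=4C\ell$. If $a\ge\bar v$, then $\ell-\ln\ell\le\ln4$ and the bound is negative. Otherwise take $g_j=1$ and $\bar w=\bar v$. Let the prior on $[a,\bar v]$ have
$$S(w)=\exp(4C/w-4C/a)\qquad(a\le w<\bar v),$$
with the remaining mass at $\bar v$. On $(a,\bar v)$ we have $w^2p(w)=4CS(w)$ and $S(w)\ge1-1/\ell$. Lemma 2 bounds the loss per agent from below, up to $\varepsilon'$, by
$$2C(1-1/\ell)\big(\ell-\ln(4\ell)\big)\ge2C(\ell-\ln\ell-\ln4-1)\ge2C(\ell-\ln\ell)-5C .$$

*Part 2.* Let $K=\lfloor\sqrt{\bar v/(2\Delta)}\rfloor\ge1$ and $d=\bar v/K$. Reserve tasks $2i-1$ and $2i$ for each agent $i\le\lfloor N/2\rfloor$. Give that agent an independent level $l_i$, uniform on $\{1,\dots,K\}$. At level $l$:

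- Its *strong* task is $2i-1$ if $l$ is odd and $2i$ if $l$ is even. There it has $(v,k)=(ld,C)$.
- Its other reserved task is *weak*, with $(v,k)=((l-1)d,\,C-\Delta)$.

All other agent–task pairs have $(v,k)=(0,C)$. These types satisfy (1), and $V=\sum_il_id$.

Fix one of these agents. At level $l$, define its *shortfall* $s\ge0$ in a slot as $ld$ minus its revenue before noise. Level $l+1$ can reproduce any output of level $l$. We claim that it saves at least $\Delta(1-2s/d)$ in cost by doing so. Let $x$ be the effort of level $l$.

- On the strong task of level $l$, level $l+1$ has parameters $(ld,C-\Delta)$. It saves $\Delta x^2\ge\Delta(1-2(1-x))$, and $s=ld(1-x)\ge d(1-x)$.
- On the weak task of level $l$, level $l+1$ uses effort $x(l-1)/(l+1)$ and saves at least $-\Delta$. On any other task it uses effort $x$ and saves zero. In both cases $s\ge d$.

This proves the claim. Let $U_l$ and $s_l$ be the expected utility and expected average shortfall at level $l$. Then $U_1\ge-\varepsilon$ and
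$$U_{l+1}\ge U_l+\Delta(1-2s_l/d)-\varepsilon .$$
Let $\bar U$ and $\bar s$ denote averages over $l$. Iterating and averaging gives
$$\bar U\ge\frac{(K-1)\Delta}2-\frac{2K\Delta}d\,\bar s-K\varepsilon .$$
Since $2K\Delta/d=2K^2\Delta/\bar v\le1$, the agent's contribution to the loss is at least
$$\bar s+\bar U\ge\frac{(K-1)\Delta}2-K\varepsilon\ge\sqrt{\Delta\bar v/8}-\Delta-K\varepsilon.$$
Each agent without reserved tasks contributes at least $-\varepsilon$. Summing over the agents proves the bound.

*Part 3.* We may assume $\rho<1/4$. Take $w_i=v_*F(i)/q$, $g_j=G(j)/((1-\gamma)s^{\max})$, $\bar w=v_*$ and $a=2v_*\sqrt\rho$. For $w>a$ we have $w^2p(w)=w^2/v_*\ge4C$. Lemma 2 bounds the loss per agent from below, up to $\varepsilon'$, by
$$2C\int_a^{v_*}\Big(\frac1w-\frac1{v_*}\Big)dw\ge C\Big(\ln\frac1\rho-2\ln2-2\Big)\ge C\Big(\ln\frac1\rho-4\Big).\qquad∎$$

**Proof of Proposition 2.** The new payment is $\psi(z)=\varphi(r\sqrt{z/C})$, with $\eta=0$ and any $r>0$. It is strictly increasing and satisfies $\psi(z)\le z$, with equality on $[0,C]$.

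Let $z_{ij}=\alpha G(j)(F(i)e_i^{\max})^2$ and $k_i=c_i(e_i^{\max})^2\le C$. Effort $x$ earns $\varphi(xr\sqrt{z_{ij}/C})$. By Lemma 1 with $h=0$, the best utility per slot on task $j$ is $\max\{0,\psi(z_{ij})-k_i\}$.

This value is positive exactly when $z_{ij}>k_i$, which is the FILI threshold, so the threshold rule attains it. It is non-decreasing in $G(j)$. The agent's rank is non-decreasing in its effort in slot zero, and that slot's cost does not affect long-term utility. Hence the threshold strategy is dominant. Play is the same as in FILI and no payment is higher, which proves the first claim.

For the second claim, the assortative matching attains $V$ at full effort, by the rearrangement inequality. With the stated $\alpha$, every agent with $f_i=F(i)/q>\sqrt\rho$ works. The expected forgone revenue per agent is therefore at most
$$E\Big[\frac{v_*f_i}{1-\gamma}\,I(f_i\le\sqrt\rho)\Big]=\frac C{2(1-\gamma)}.$$
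Also $z_{ij}\le C/(\rho(1-\gamma))$. So each payment is at most $C[\ln\frac1\rho+1+\ln\frac1{1-\gamma}]\le C[\ln\frac1\rho+\frac1{1-\gamma}]$. Adding the two bounds completes the proof. ∎

**Proof of Theorem 4.** Let $\xi_i$ be the largest absolute average noise over agent $i$'s $N$ learning blocks. Then $|\hat v_{ij}-v_{ij}|\le\xi_i$. Put
$$\zeta_i=\frac1T\max_j\max_{s\le n}\Big|\sum_{t=Nm+1}^{Nm+s}Z_{ij}^t\Big|,\qquad \varepsilon_i(T)=\frac{NmC}T+2\Lambda(\xi_i+\zeta_i).$$
The strong law of large numbers gives $\max_{s\le t}|\sum_{t'\le s}Z_{ij}^{t'}|=o(t)$ almost surely. Taking $t=Nm$ and $t=T$ shows that $\xi_i,\zeta_i\to0$ almost surely. Second moments give $E[\xi_i]\le\sigma\sqrt{N/m}$, and Doob's inequality gives $E[\zeta_i]\le2\sigma\sqrt{N/T}$. This proves the third claim.

Now fix the noise and the other agents' private randomness. The rotation is fixed and histories are private, so their reports do not depend on agent $i$'s behavior. Let $\hat u_{ij}$ be the utility functions of the report that the learning strategy makes on this realization. Then $|\hat u_{ij}-u_{ij}|\le\Lambda\xi_i$. Let $\hat U\ge0$ be the value under $\hat u$ of the outcome that this report produces.

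*The learning strategy.* If the agent is hired for $j$ at hurdle $h$, its total pay is at least $n\varphi_+(\bar Y_n-h)\ge n\varphi(v_{ij}-h)-\Lambda T\zeta_i$. Its total utility is therefore at least
$$n\hat U-\Lambda T(\xi_i+\zeta_i)-NmC.\tag{5}$$
If it is idle, then $\hat U=0$ and (5) is again a lower bound.

*Any other strategy.* The learning stage contributes at most zero, and so does being idle. Suppose the agent is hired for $j'$ at hurdle $h'$. The Fact, applied to the type with utilities $\hat u$, gives $\hat u_{ij'}(h')\le\hat U$.

Let $s$ attain the final high-water mark, and let $\bar x$ be the average effort over the first $s$ operational slots. Total pay is at most $s\varphi_+(\bar xv_{ij'}-h')+\Lambda T\zeta_i$. By convexity, total cost is at least $sk_{ij'}\bar x^2$. By Lemma 1, total utility is at most
$$n\max\{0,u_{ij'}(h')\}+\Lambda T\zeta_i\le n\hat U+\Lambda T(\xi_i+\zeta_i).\tag{6}$$

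Subtracting (5) from (6) and dividing by $T$ proves the first claim. The second claim follows because never working gives non-negative utility. ∎

**Proof of Theorem 5.** The reported profile $(\hat v,k)$ satisfies (1). Let $\hat V,\hat A,\hat L$ be the values of $V,A,L$ for this profile. Let $\hat R$ and $\hat P$ be its revenue and total pay per slot in the non-stochastic HE. Put $\Xi=\sum_i(\xi_i+\zeta_i)$.

Actual total revenue is at least $n\hat R-T\Xi$. For a hired agent and every $s\le n$,
$$s\varphi_+(\bar Y_s-h)\le n\varphi_+(\hat v_{ij}-h)+\Lambda T(\xi_i+\zeta_i).$$
So actual total pay is at most $n\hat P+\Lambda T\Xi$.

Proposition 1 gives $\hat R\ge\hat V-\hat A$ and $\hat R-\hat P\ge\hat V-\hat L$. Also $\hat V\ge V-\Xi$ and $\hat A,\hat L\ge0$. Therefore
$$\text{average revenue}\ge V-\hat A-\frac{NmV}T-2\Xi,\qquad \text{average profit}\ge V-\hat L-\frac{NmV}T-(2+\Lambda)\Xi .$$

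Almost surely $\Xi\to0$ and $\hat v\to v$. The numbers $\theta_i$ depend only on the costs, and the condition $\min_jv_{ij}\le\theta_i$ is closed. Thus $A$ and $L$ are upper semicontinuous in $v$, which proves the long-term bounds. Theorem 2 was derived solely from bounds on $A$ and $L$, so it carries over.

For the finite-horizon claim, $\hat L$ obeys the bound of Theorem 2(1) on every realization. Moreover $V\le N\bar v$ and $E[\Xi]=O(T^{-1/3})$. ∎

## Example

The following instances show that a sharper analysis of the earlier mechanisms could not give our bounds. In the first two there is one agent, with $k=C$, $v\in[0,\bar v]$ and $\ell\ge1$.

**Quadratic pay:** FILI pays $C(w/t)^2$ for revenue $w$, where $t$ is determined by $\alpha$. The agent works exactly when $v>t$. If $t\ge\bar v$, all revenue is lost. Otherwise the worst-case loss is at least
$$\max\{t,\ C(\bar v/t)^2\}\ge C^{1/3}\bar v^{2/3}.$$
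If $v$ is uniform, $\rho=C/\bar v$ and $t=\tau\bar v$, then the expected loss divided by $E[V]$ is
$$\tau^2+\frac{2\rho(1-\tau^3)}{3\tau^2}\ge2\sqrt{2\rho/3}-2\rho/3 .$$
So the relative loss is of order at least $\sqrt\rho$ for every $\alpha$.

**Linear pay:** Given a fixed share $\beta\in(0,1]$ of revenue, the agent chooses $x=\min\{1,\beta v/(2C)\}$. The loss is at least $\max\{\beta v,(1-x)v\}$. One of the types $v=\bar v$ and $v=\min\{\bar v,C/\beta\}$ therefore causes a loss of at least $\sqrt{C\bar v/2}$.

At $\bar v=10^4C$, the worst-case loss is at least $464C$ for FILI and at least $70C$ for any fixed share. LORAH loses at most $15C$, and no mechanism can guarantee less than $8.9C$.

**Stable matching:** Take two agents and two tasks, with equal costs and equal task qualities. Let $v_{11}=\bar v$, $v_{12}=v_{21}=0.99\bar v$ and $v_{22}=0$. When rankings follow output, agent 1 and task 1 rank each other first. The stable matching then earns at most $\bar v$, while $V=1.98\bar v$. For large $\bar v$, LORAH sets the hurdles $(0.01\bar v,0)$ and selects the optimal matching.
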